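\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\newcommand{\D}{\operatorname{D}_f}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\BP}{\overleftarrow{\operatorname{P}}^{f}}
\newcommand{\norm}[1]{\lVert#1\rVert}
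\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
\title{\sffamily Bregman circumcenters:\\ acceleration without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang and Wang introduced Bregman circumcenters and asked whether they can accelerate iterative methods. We answer this for the Bregman projection onto an intersection of affine subspaces. Successive Bregman projections, including Sinkhorn's algorithm and iterative proportional fitting, lose their linear rate when the solution lies on the boundary of the domain. We show that a restarted method, each step of which is a Bregman circumcenter of at most three points, converges linearly on every consistent problem. This holds for a class of separable Legendre functions containing the standard entropies. For the negative entropy and the Fermi--Dirac entropy, occasional reflections of the starting point make the convergence superlinear: accuracy $\varepsilon$ is reached in $O((\log\log(1/\varepsilon))^{2})$ steps.
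\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 65K05; Secondary 65B99, 65F35, 52A41.

\noindent{\bfseries Keywords:} Bregman circumcenter, Bregman projection, Bregman reflection, conjugate gradients, iterative proportional fitting, Legendre function, linear convergence, matrix scaling.}

\section{Introduction}

In a Euclidean space, projection methods can be made faster by moving to the circumcenter of a point and its reflections \cite{BBS}, and on some families of examples this turns a sublinear rate into a linear one \cite{ABBIS}. Ouyang and Wang \cite{OW} defined circumcenters for Bregman distances with the aim of obtaining such acceleration in other geometries, and left that aim to future work. Ouyang \cite{O} then proved weak convergence of a circumcenter method built from Bregman isometries.

The natural method to accelerate is Bregman's method of successive projections onto affine subspaces \cite{Bregman,BB}. For the negative entropy it includes iterative proportional fitting \cite{Csiszar} and Sinkhorn's algorithm. It has a weakness that Euclidean projections onto affine subspaces do not have: it becomes sublinear when the constraint set misses the interior of the domain. For instance, Sinkhorn's algorithm converges linearly to a doubly stochastic matrix exactly when the input has total support \cite{Soules,Achilles}, and in general its sharp rate is $O(1/k)$ \cite{Wang}.

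\emph{We show that Bregman circumcenters of three points remove this weakness. They restore linear convergence on every consistent problem, while storing a fixed number of vectors and without being told which face contains the solution.}

We prove three results.
\begin{itemize}
\item[\textbf{R1:}] Every Legendre function whose conjugate has open domain admits reflections across hyperplanes. Their circumcenters define a method which converges to the Bregman projection under the usual constraint qualification (Theorem~\ref{thm:general}).
\item[\textbf{R2:}] For Legendre functions of power type, which include all five functions listed in \cite[Fact~2.8]{OW}, the method converges linearly with no constraint qualification (Theorem~\ref{thm:linear}).
\item[\textbf{R3:}] For the negative entropy and the Fermi--Dirac entropy, a variant reaches accuracy $\varepsilon$ in at most $(d+1)(\log_2\ln(1/\varepsilon)+c)^2$ steps. Here $d$ is the codimension of the constraint set and $c$ depends on the instance (Theorem~\ref{thm:super}).
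\end{itemize}

In dual coordinates, our basic step is the memory gradient step of Miele and Cantrell \cite{MC}, a form of the conjugate gradient method. Subspace minimization was used to compute Bregman projections by Sch\"opfer, Schuster and Louis \cite{SSL}. The classical theory of restarted conjugate gradients \cite{Cohen} assumes a minimizer with a positive definite Hessian. In our setting the dual problem may have no minimizer, and its condition number may tend to infinity along the iterates. The new ingredients are an estimate that is uniform in the vanishing curvature (Lemma~\ref{lem:key}) and a restart rule that exploits it.

Other remedies for boundary solutions are known. One can first find the support of the solution \cite{BV}, use the combinatorics of matrix scaling \cite{LSW}, or apply an interior point method \cite{BLNW}. The last two approaches give polynomial-time bounds, which we do not claim. For momentum variants of Sinkhorn's algorithm \cite{GDTG,CX}, we know of no linear rate at boundary solutions. Closest in spirit is the work of Davis, Drusvyatskiy and Jiang \cite{DDJ}, who obtain a nearly linear rate for smooth functions with quartic growth by alternating short and long gradient steps.

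Section~\ref{s:pre} fixes the setting, and Section~\ref{s:method} defines the method. The key estimate is proved in Section~\ref{s:key} and applied in Sections~\ref{s:linear} and~\ref{s:super}. Section~\ref{s:compare} compares the method with successive projections, and Section~\ref{s:end} concludes.

\section{Preliminaries}\label{s:pre}

\subsection*{Notation}
We write $\Pro_U$ for the Euclidean projector onto $U$. The relation $a\lesssim b$ means $a\le Kb$ for a constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, constants may depend on the problem but not on the iterate. Our standing assumption is that
\[
\boxed{f \text{ is a Legendre function on } \R^n \text{ and } \dom f^* \text{ is open.}}
\]

\subsection*{Bregman distances and projections}
We use the following standard properties; see \cite{BB}. The map $\nabla f\colon\inte\dom f\to\dom f^*$ is a homeomorphism with inverse $\nabla f^*$. For $x\in\inte\dom f$,
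\[
\D(c,x):=f(c)-f(x)-\innp{\nabla f(x),c-x}=f(c)+f^*(\nabla f(x))-\innp{\nabla f(x),c}.
\]
The function $\D(\cdot,x)$ has compact lower level sets, and so does $f^*-\innp{\cdot,c}$ when $c\in\inte\dom f$.

\begin{fact}[{\cite[Theorem~2.9]{OW}, \cite{BB}}]\label{f:proj}
Let $U$ be an affine subspace meeting $\inte\dom f$, and let $y\in\inte\dom f$. Then $\D(\cdot,y)$ has a unique minimizer $z=\BP_Uy$ on $U$. It is the only point of $U\cap\inte\dom f$ with $\nabla f(y)-\nabla f(z)\perp U-U$, and $\D(u,y)=\D(u,z)+\D(z,y)$ for all $u\in U$.
\end{fact}

The next fact is a form of Stewart's bound for scaled projections \cite{Stewart}.

\begin{fact}\label{f:sign}
Let $Y$ be a linear subspace of $\R^n$. Then $\norm{y}\lesssim\norm{\Pro_Yy}$ for all $y$ that have the same sign pattern in $\{-,0,+\}^n$ as some vector of $Y$.
\end{fact}
\begin{proof}
Otherwise there are unit vectors with the sign pattern of one fixed $u\in Y$ that converge to some $y\in Y^\perp$. Then $y_ju_j>0$ whenever $y_j\ne0$, contradicting $\innp{y,u}=0$.
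\end{proof}

\subsection*{The problem}
Let $C_1,\dots,C_m$ be affine subspaces, let $x_0\in\inte\dom f$, and assume only that
\[
\boxed{C:=C_1\cap\dots\cap C_m \text{ meets } \dom f.}
\]
Fix a minimizer $\bar x$ of $\D(\cdot,x_0)$ on $C$. Set $L_i:=(C_i-C_i)^\perp$, $L:=L_1+\dots+L_m$, $d:=\dim L$, and
\[
\M:=\{x\in\inte\dom f:\nabla f(x)\in\nabla f(x_0)+L\},\qquad \varphi(x):=\D(\bar x,x).
\]
As a function of the dual variable $\nabla f(x)$, the error $\varphi$ is convex with gradient $x-\bar x$. For $c\in C\cap\dom f$ and $x\in\M$,
\begin{equation}\label{e:shift}
\D(c,x)-\varphi(x)=\D(c,x_0)-\varphi(x_0)\ge0 .
\end{equation}

\section{Bregman circumcenters of reflections}\label{s:method}

We use the circumcenter of \cite[Proposition~5.3]{OW}, which is the forward Bregman circumcenter for $f^*$ written in primal coordinates. For a finite set $\mathcal S\subseteq\inte\dom f$, it is
\[
CC_f(\mathcal S):=\{p\in\inte\dom f:\nabla f(p)\in\aff\nabla f(\mathcal S)\text{ and }\D(p,\cdot)\text{ is constant on }\mathcal S\}.
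\]

\subsection*{Bregman reflections}
The following reflections need not be Bregman isometries. They preserve the distance from each point of the mirror, which is enough. For Sinkhorn's algorithm, the same condition limits the overrelaxation in \cite{TCDP}.

\begin{lemma}\label{lem:refl}
Let $H_1,\dots,H_l$ be hyperplanes with normals $v_1,\dots,v_l$ and a common point $c\in\inte\dom f$. Let $y\in\inte\dom f$ lie on none of them.
\begin{enumerate}
\item There is a unique $R_iy\in\inte\dom f\smallsetminus\{y\}$ with $\nabla f(R_iy)\in\nabla f(y)+\R v_i$ and $\D(c,R_iy)=\D(c,y)$. A point $p\in\dom f$ satisfies $\D(p,R_iy)=\D(p,y)$ if and only if $p\in H_i$.
\item $CC_f(\{y,R_1y,\dots,R_ly\})=\{\BP_{H_1\cap\dots\cap H_l}\,y\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The function $t\mapsto f^*(\nabla f(y)+tv_i)-t\innp{v_i,c}$ is strictly convex on an open interval and tends to $+\infty$ at both ends. Its derivative at $0$ is $\innp{v_i,y-c}\neq0$, so it takes its value at $0$ exactly once more. This defines $R_iy$. The difference $\D(p,R_iy)-\D(p,y)$ is affine in $p$, vanishes at $c$, and has a nonzero multiple of $v_i$ as its gradient.

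(ii): By (i), the left side consists of the points $p\in H_1\cap\dots\cap H_l\cap\inte\dom f$ with $\nabla f(p)-\nabla f(y)\in\spn\{v_1,\dots,v_l\}$. Apply Fact~\ref{f:proj}.
\end{proof}

\subsection*{The three-point circumcenter method}
The mirrors come from projections onto the individual sets. Fix one of the two choices
\begin{align}
w(x)&:=\textstyle\sum_{i=1}^m\big(x-\Pro_{C_i}x\big),\tag{E}\label{E}\\
w(x)&:=\textstyle\sum_{i=1}^m\big(\nabla f(x)-\nabla f(\BP_{C_i}x)\big).\tag{B}\label{B}
\end{align}
For \eqref{B} we assume that each $C_i$ meets $\inte\dom f$. In both cases $w(x)\in L$. Define the \emph{residual}
\[
r(x):=\innp{w(x),x-\bar x}^{1/2}.
\]
In the $i$th summand of this inner product, $\bar x$ may be replaced by the projection of $x$ onto $C_i$. Hence $r(x)$ is computable, and it is positive unless $x\in C$.

\begin{definition}\label{d:round}
Fix an integer $N\ge d+1$. A \emph{round} from $x\in\M$ starts with $y_0:=x$ and $s_{-1}:=0$, and performs, for $k=0,\dots,N-1$, the \emph{steps}
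\[
\boxed{Y_k:=\spn\{w(y_k),s_{k-1}\},\qquad y_{k+1}:=\BP_{\bar x+Y_k^\perp}\,y_k,\qquad s_k:=\nabla f(y_{k+1})-\nabla f(y_k).}
\]
If $\min_kr(y_k)\le r(x)/2$, the round is called \emph{halving}, and $Qx$ is a point $y_k$ of least residual. Otherwise $Qx:=y_N$. The \emph{three-point circumcenter method} is $x_{\ell+1}:=Qx_\ell$.
\end{definition}

The method does not need $\bar x$. Indeed, $s_k\in Y_k\subseteq L$, so the numbers $\innp{s_k,\bar x}$ follow by linearity from the known numbers $\innp{w(y_k),\bar x}$. For the same reason, differences of values of $\varphi$ at the iterates are computable. If some $y_k$ lies in $C$, then $y_k=\bar x$ and we stop. We disregard this case from now on.

\begin{theorem}\label{thm:general}
The following hold for every step in which $\bar x+Y_k^\perp$ meets $\inte\dom f$.
\begin{enumerate}
\item $y_{k+1}$ is the Bregman circumcenter of a point and at most two of its reflections.
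\item $y_{k+1}\in\M$, and $y_{k+1}$ minimizes $\varphi(y)$ subject to $\nabla f(y)\in\nabla f(y_k)+Y_k$.
\item With the choice \eqref{B}, $\varphi(y_{k+1})\le\frac1m\sum_i\varphi(\BP_{C_i}y_k)=\varphi(y_k)-\frac1m\sum_i\D(\BP_{C_i}y_k,y_k)$.
\end{enumerate}
If $C\cap\inte\dom f\ne\varnothing$, then all steps are of this kind and $x_\ell\to\BP_Cx_0$.
\end{theorem}
\begin{proof}
(i): Apply Lemma~\ref{lem:refl} to the hyperplanes through $\bar x$ with normals $w(y_k)$ and, if $k\ge1$, $s_{k-1}$. Take $y:=\nabla f^*(\nabla f(y_k)-ts_{k-1})$ with $t>0$ small. This point is off the first hyperplane by continuity, and off the second by strict monotonicity of $\nabla f^*$. It has the same projection as $y_k$.

(ii): We have $s_k\in Y_k$, and the gradient $y_{k+1}-\bar x$ is orthogonal to $Y_k$.

(iii): The vector $\nabla f(y_k)-w(y_k)/m$ is the mean of the vectors $\nabla f(\BP_{C_i}y_k)$. Use (ii), convexity and Fact~\ref{f:proj}.

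Finally, let $C$ meet $\inte\dom f$. Then $\bar x\in\inte\dom f$, and $(x_\ell)$ stays in a compact subset of $\M$ because $\varphi(x_\ell)$ decreases. Suppose that a cluster point $\hat x$ lies outside some $C_i$. Both $-w(\hat x)$ and $-\Pro_{L_i}(\hat x-\bar x)$ are dual descent directions at $\hat x$. Use the first with (ii) for \eqref{E}, and the second with (iii) for \eqref{B}, noting that $\BP_{C_i}$ minimizes $\varphi$ along $L_i$. By continuity, every round starting near $\hat x$ lowers $\varphi$ by a fixed positive amount, which is impossible. So every cluster point lies in $C\cap\M=\{\BP_Cx_0\}$.
\end{proof}

\section{Approximate conjugacy under vanishing curvature}\label{s:key}

This section is independent of Bregman distances. In the application, $g_k$ is the gradient, $A$ is the limiting Hessian, $\mu$ bounds the curvature along $\ker A$, and $p$ is the decrease of $\varphi$ during a round. The lemma says that a round either makes the gradient much smaller, or lowers $\varphi$ as much as if all curvatures were of order $\mu$.

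The proof follows the orthogonality argument of Hestenes and Stiefel \cite{HS} and keeps track of the errors. Perturbations of conjugate gradients caused by rounding are studied, by other means, in \cite{Greenbaum}.

\begin{lemma}\label{lem:key}
Let $A$ be a self-adjoint positive semidefinite operator on a Euclidean space of dimension $d$, write $|v|_A:=\innp{v,Av}^{1/2}$, and let $K\ge1$. There is $\kappa>0$, depending only on $A$ and $K$, with the following property.

Let $\delta,\mu\in[0,\kappa]$ and $0<p\le\delta^2$. Let $g_0,\dots,g_{d+1}$ be vectors with $0<G_k:=\norm{g_k}\le K\delta$, and set $s_{-1}:=0$. Suppose that for $0\le k\le d$ there are vectors $w_k,s_k$ and a self-adjoint operator $A_k$ such that
\begin{itemize}
\item[(a)] $s_k\in\spn\{w_k,s_{k-1}\}$, $g_{k+1}$ is orthogonal to this span, and $\innp{g_k,s_k}<0$;
\item[(b)] $g_{k+1}-g_k=A_ks_k$ and, for all $u,v$,
\[|\innp{u,(A_k-A)v}|\le K(G_k+G_{k+1})|u|_A|v|_A+K\mu\norm u\norm v;\]
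\item[(c)] $\norm{w_k-g_k}\le K(\mu+G_k)G_k$;
\item[(d)] $\innp{g_k,s_k}^2\le Kp\,(|s_k|_A^2+\mu\norm{s_k}^2)$.
\end{itemize}
Then
\[
\kappa\min_kG_k^2\le\delta G_0^2+\mu p .
\]
\end{lemma}

\begin{proof}
Set $\rho_k:=\min_{j\le k}G_j$ and $\rho:=\rho_{d+1}$, and suppose to the contrary that
\begin{equation}\label{e:contra}
\delta G_0^2+\mu p<\kappa\rho^2 .
\end{equation}
Implicit constants depend only on $A$ and $K$, and not on $\kappa$. They may grow at each of the $d+1$ stages of the induction below, and $\kappa$ is chosen small in terms of all of them. Note that $\norm{Av}\asymp|v|_A\lesssim\norm v$.

Write $s_k=-a_kw_k+b_ks_{k-1}$ with $b_0=0$, and set
\[
t_k:=-\innp{g_k,s_k}=\innp{s_k,A_ks_k},\qquad S_k:=|s_k|_A,\qquad \omega_k:=\frac{(G_0^2+\mu\sqrt p)\,S_k}{\rho_k^2}.
\]
Since $g_k\perp s_{k-1}$, we have $t_k=a_k\innp{g_k,w_k}$, so $a_k\asymp t_k/G_k^2$ by (c). We prove the following for $k=0,\dots,d$ by induction:
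\begin{gather}
|b_k|S_{k-1}^2\lesssim t_k,\qquad \norm{s_k}\lesssim t_k/\rho_k;\label{i1}\\
t_k\asymp S_k^2\lesssim p,\qquad S_k\asymp G_k+G_{k+1};\label{i2}\\
\mu+G_k+G_{k+1}+\frac{\mu\norm{s_k}^2}{S_k^2}\lesssim\omega_k\lesssim\kappa,\qquad \norm{g_{k+1}-g_k-As_k}\lesssim\omega_kS_k;\label{i3}\\
|\innp{s_i,As_k}|\lesssim\omega_kS_iS_k\qquad(0\le i<k);\label{i4}\\
S_k/G_{k+1}\asymp\rho_k/\rho_{k+1}.\label{i5}
\end{gather}

\emph{Proof of \eqref{i1}.} The case $k=0$ is immediate, so let $k\ge1$. Both $g_k$ and $g_{k+1}$ are orthogonal to $s_{k-1}$. Hence
\begin{equation}\label{e:conj}
\innp{s_{k-1},A_ks_k}=0,\qquad\text{that is,}\qquad b_k\innp{s_{k-1},A_ks_{k-1}}=a_k\innp{w_k,A_ks_{k-1}}.
\end{equation}
By (b) and by \eqref{i3} for $k-1$,
\[
\innp{s_{k-1},A_ks_{k-1}}\asymp S_{k-1}^2,\qquad \norm{A_ks_{k-1}-(g_k-g_{k-1})}\lesssim(\delta+\omega_{k-1})S_{k-1}.
\]
From $g_k\perp w_{k-1}$ and (c) we get $|\innp{w_k,g_{k-1}}|\lesssim\omega_{k-1}G_kS_{k-1}$. Moreover, \eqref{i5} for $k-1$ and \eqref{e:contra} give
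\[
(\delta+\omega_{k-1})\frac{S_{k-1}}{G_k}\asymp(\delta+\omega_{k-1})\frac{\rho_{k-1}}{\rho_k}\lesssim\frac{\delta G_0}{\rho}+\frac{(G_0^2+\mu\sqrt p)\sqrt p}{\rho^2}\lesssim\kappa .
\]
Therefore $|\innp{w_k,A_ks_{k-1}}|\lesssim G_k^2$, and \eqref{e:conj} yields $|b_k|S_{k-1}^2\lesssim t_k$. It follows that
$\norm{s_k}\lesssim t_k/G_k+|b_k|S_{k-1}^2/\rho_{k-1}\lesssim t_k/\rho_k$.

\emph{Proof of \eqref{i2} and \eqref{i3}.} By (d), \eqref{i1} and \eqref{e:contra}, we have $t_k^2\lesssim pS_k^2+\kappa t_k^2$. Thus $t_k^2\lesssim pS_k^2$. In particular $S_k>0$, and
$\mu\norm{s_k}^2\lesssim\mu pS_k^2/\rho^2\le\kappa S_k^2$.
Now (b) gives $t_k\asymp S_k^2$, whence $S_k^2\lesssim p$ and $\omega_k\lesssim\kappa$. It also gives $\norm{g_{k+1}-g_k}\asymp S_k$. By (a) and (c), $|\innp{g_k,g_{k+1}}|\lesssim\kappa G_kG_{k+1}$, so $\norm{g_{k+1}-g_k}\asymp G_k+G_{k+1}$. This proves \eqref{i2}.

Next, $S_k\le\omega_k$ because $\rho_k\le G_0$. Since $\rho_k\lesssim S_k$,
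\[
\mu+\mu\norm{s_k}^2/S_k^2\lesssim\mu S_k^2/\rho_k^2\lesssim\omega_k .
\]
This proves the first part of \eqref{i3}, and the second part follows from (b).

For later use, \eqref{i2} and the earlier cases of \eqref{i5} show that, for $1\le l\le k$,
\begin{equation}\label{e:mono}
\frac{\omega_l}{\omega_{l-1}}\asymp\frac{S_lS_{l-1}}{G_l^2}\gtrsim1,\qquad \frac{\omega_lS_l}{\omega_{l-1}S_{l-1}}\asymp\frac{S_l^2}{G_l^2}\gtrsim1 .
\end{equation}

\emph{Proof of \eqref{i4}.} For $i=k-1$, combine \eqref{e:conj}, (b), \eqref{i3} and \eqref{e:mono}. For the other indices, first let $j<l\le k-1$. From $a_jw_j=b_js_{j-1}-s_j$ and \eqref{i4} for $l$,
\[
|\innp{w_j,As_l}|\lesssim\omega_lS_l\,\frac{|b_j|S_{j-1}+S_j}{a_j}\lesssim\omega_lS_lG_j .
\]
Since $w_j\perp g_{j+1}$, it follows from \eqref{i3} and \eqref{e:mono} that
\begin{equation}\label{e:wg}
|\innp{w_j,g_k}|\le\sum_{l=j+1}^{k-1}|\innp{w_j,g_{l+1}-g_l}|\lesssim\omega_{k-1}S_{k-1}G_j\qquad(j\le k-1).
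\end{equation}
Now let $i\le k-2$. By (c) and \eqref{i3}, we have $\norm{As_i-(w_{i+1}-w_i)}\lesssim\omega_iS_i$ and $\norm{w_k-g_k}\lesssim\omega_{k-1}G_k$. So \eqref{e:wg} gives $|\innp{As_i,w_k}|\lesssim\omega_{k-1}S_{k-1}S_i$. The same bound holds for $|\innp{As_i,s_{k-1}}|$ by induction. Consequently,
\[
|\innp{s_i,As_k}|\lesssim(a_k+|b_k|)\,\omega_{k-1}S_{k-1}S_i\lesssim\frac{S_k^2}{G_k^2}\,\omega_{k-1}S_{k-1}S_i\asymp\omega_kS_iS_k .
\]

\emph{Proof of \eqref{i5}.} By \eqref{i3} and \eqref{i4}, for small $\kappa$ and all real $c_l$,
\begin{equation}\label{e:gram}
\Big|\sum_{l=0}^kc_ls_l\Big|_A^2\ge\frac12\sum_{l=0}^kc_l^2S_l^2 .
\end{equation}
Choose $j\le k$ with $G_j=\rho_k$. Summing the last estimate of \eqref{i3} over the indices $j,\dots,k$ and using \eqref{e:gram}, we obtain $\norm{g_{k+1}-g_j}\gtrsim S_k$. Together with \eqref{i2}, this gives
$S_k\asymp\max\{\rho_k,G_{k+1}\}=\rho_kG_{k+1}/\rho_{k+1}$.

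The induction is complete. By \eqref{e:gram} with $k=d$, the vectors $s_0,\dots,s_d$ are linearly independent, which is impossible in dimension $d$.
\end{proof}

\section{Linear convergence without constraint qualifications}\label{s:linear}

\subsection*{Legendre functions of power type}

\begin{definition}\label{d:power}
Let $0<\alpha<2$. We say that $f$ is of \emph{power type $\alpha$} if $f(x)=\sum_jh_j(x_j)$ and there are finite sets $Z_j\subseteq\dom h_j$, containing $\dom h_j\smallsetminus\inte\dom h_j$, such that
\begin{enumerate}
\item on $\dom h_j\smallsetminus Z_j$, the function $h_j$ is $C^3$ with $h_j''>0$;
\item $h_j''(t)\asymp|t-z|^{-\alpha}$ as $t\to z$, for every $z\in Z_j$.
\end{enumerate}
\end{definition}

\begin{example}
The negative entropy $t\ln t-t$ and the Fermi--Dirac entropy $t\ln t+(1-t)\ln(1-t)$ have $\alpha=1$. The function $-\sqrt t$ has $\alpha=3/2$, and $|t|^q$ with $1<q<2$ has $\alpha=2-q$. For the energy and the Burg entropy, $Z_j=\varnothing$ and $\alpha$ is arbitrary.
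\end{example}

From now on, $f$ is of power type $\alpha$. It is then strictly convex on its domain, so $\bar x$ is unique. Let
\[
J:=\{j:\bar x_j\in Z_j\}
\]
be the set of singular coordinates of the solution. The choice \eqref{E} requires nothing further. For the choice \eqref{B} we assume that
\begin{equation}\tag{T}\label{T}
\text{no nonzero vector of any single } L_i \text{ is supported in } J.
\end{equation}
This condition concerns the sets one at a time and allows $C\cap\inte\dom f=\varnothing$. For the negative entropy it holds whenever each $C_i$ prescribes positive sums on the cells of a partition, as in iterative proportional fitting, because no cell is then contained in $J$.

It may happen that $\bar x+Y_k^\perp$ misses $\inte\dom f$. Its intersection with the box $\dom f$ then lies in a facet, so the step reveals a coordinate of $\bar x$. We fix that coordinate and start again with the remaining ones. Condition \eqref{T} passes to the smaller problem. It also keeps each $C_i$ meeting $\inte\dom f$, since it allows the coordinates in $J$ to move freely within $C_i$. Such a reduction occurs at most $n$ times, and all statements below refer to the iterates after the last one.

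\subsection*{Estimates on level sets}
Set $V_j:=1/h_j''$, extended by $0$ on $Z_j$. This function is continuous on $\dom h_j$, and $\nabla^2f^*(\nabla f(x))=\operatorname{diag}(V_j(x_j))$. For $c\in\dom f$ and $x\in\inte\dom f$,
\begin{equation}\label{e:int}
\D(c,x)=\sum_j\int_{c_j}^{x_j}(t-c_j)h_j''(t)\,dt .
\end{equation}
For $x,x'\in\M$ we have
\begin{equation}\label{e:secant}
x-x'=W\big(\nabla f(x)-\nabla f(x')\big),
\end{equation}
where the positive diagonal matrix $W=W(x,x')$ is the mean of $\nabla^2f^*$ over the segment $[\nabla f(x),\nabla f(x')]$. Along this segment, $\varphi$ is convex and each primal coordinate is monotone.

We also record a consequence of Theorem~\ref{thm:general}(ii). If $v\in Y_k$ and $\sum_jV_j(x_j)v_j^2\le\Lambda$ whenever $\varphi(x)\le\varphi(y_k)$, then a line search along $v$ shows that
\begin{equation}\label{e:line}
\innp{v,y_k-\bar x}^2\le2\Lambda\big(\varphi(y_k)-\varphi(y_{k+1})\big).
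\end{equation}

\begin{lemma}\label{lem:global}
The following hold.
\begin{enumerate}
\item On each lower level set of $\varphi$, we have $\norm{x-\bar x}^2\lesssim\varphi(x)$ and $r(x)\gtrsim\norm{\Pro_L(x-\bar x)}$. Each step starting there satisfies $\varphi(y_k)-\varphi(y_{k+1})\gtrsim\norm{\Pro_L(y_k-\bar x)}^2$.
\item If $z_\ell\in\M$ and $\varphi(z_{\ell+1})\le\varphi(Qz_\ell)$ for all $\ell$, then $\varphi(z_\ell)\to0$ and $z_\ell\to\bar x$.
\item $\norm{x-\bar x}\asymp\norm{\Pro_L(x-\bar x)}$ for $x\in\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The convex function $\tau\mapsto h_j^*(\tau)-\tau\bar x_j$ tends to $+\infty$ at each end of its open domain, unless its derivative tends to $0$ at an infinite end. So on a level set, $x_j$ is bounded and stays away from every endpoint of $\dom h_j$ other than $\bar x_j$. The level set therefore lies in a compact box in $\dom f$. On that box the $V_j$ are bounded, and \eqref{e:int} gives $\norm{c-x}^2\lesssim\D(c,x)$.

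For \eqref{E}, we have $w(x)=\sum_i\Pro_{L_i}(x-\bar x)$, and the remaining claims follow from \eqref{e:line} with $v=w(y_k)$. For \eqref{B}, they follow from Theorem~\ref{thm:general}(iii) and
\[
r(x)^2\ge\sum_i\D(\BP_{C_i}x,x)\gtrsim\sum_i\norm{\Pro_{L_i}(x-\bar x)}^2\gtrsim\norm{\Pro_L(x-\bar x)}^2 .
\]

(ii): A round gains at least as much as its first step, so $\Pro_L(z_\ell-\bar x)\to0$ by (i). By \eqref{e:secant} and Fact~\ref{f:sign},
\begin{equation}\label{e:stewart}
\norm{x-x'}\lesssim\norm{\Pro_L(x-x')}\qquad(x,x'\in\M).
\end{equation}
Hence $(z_\ell)$ converges to some $\hat x\in C\cap\dom f$, and $\D(\hat x,z_\ell)\to0$ by \eqref{e:int}. Now \eqref{e:shift} gives $\varphi(z_\ell)\to0$, and (i) gives $\hat x=\bar x$.

(iii): By (ii), the iterates converge to $\bar x$. Let $x'\to\bar x$ along them in \eqref{e:stewart}.
\end{proof}

Set $\bar V:=\operatorname{diag}(V_j(\bar x_j))$. Put $\mu_\varepsilon:=\varepsilon^{\alpha/(2-\alpha)}$ if $J\ne\varnothing$, and $\mu_\varepsilon:=0$ otherwise.

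\begin{lemma}\label{lem:local}
There is a self-adjoint positive definite operator $M$ on $L$ such that the following hold for all small $\varepsilon>0$ and all $x,x'\in\M$ with $\varphi(x),\varphi(x')\le\varepsilon$.
\begin{enumerate}
\item $\varphi(x)\lesssim\norm{x-\bar x}^{2-\alpha}$.
\item $|\innp{u,(W(x,x')-\bar V)v}|\lesssim(\norm{x-\bar x}+\norm{x'-\bar x})\,|u|_{\bar V}|v|_{\bar V}+\mu_\varepsilon\norm u\norm v$ for all $u,v\in\R^n$.
\item $\norm{w(x)-M\Pro_L(x-\bar x)}\lesssim(\mu_\varepsilon+\norm{x-\bar x})\norm{x-\bar x}$. Each summand of $w(x)$ has norm $\lesssim\norm{x-\bar x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For $c=\bar x$, the $j$th term of \eqref{e:int} is $\asymp|x_j-\bar x_j|^{2-\alpha}$ if $j\in J$, and $\asymp|x_j-\bar x_j|^2$ otherwise.

(ii): For $j\in J$, we have $V_j(x_j)\asymp|x_j-\bar x_j|^\alpha\lesssim\mu_\varepsilon$ throughout the level set. For $j\notin J$, the function $V_j$ is positive and Lipschitz near $\bar x_j$. Average over the segment.

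(iii): For \eqref{E}, take $M:=\sum_i\Pro_{L_i}$. For \eqref{B}, let $x':=\BP_{C_i}x$ and $\lambda:=\nabla f(x)-\nabla f(x')\in L_i$. Then $x'\in\M$, $\varphi(x')\le\varepsilon$, and
\begin{equation}\label{e:lambda}
\Pro_{L_i}W\lambda=\Pro_{L_i}(x-x')=\Pro_{L_i}(x-\bar x).
\end{equation}
Fact~\ref{f:sign} gives $\norm{x-x'}\lesssim\norm{x-\bar x}$, so $\norm{W-\bar V}\lesssim\mu_\varepsilon+\norm{x-\bar x}$ by (ii). By \eqref{T}, the operator $\Pro_{L_i}\bar V$ is positive definite on $L_i$. Call its inverse $M_i$. Then \eqref{e:lambda} yields
\[
\norm{\lambda-M_i\Pro_{L_i}(x-\bar x)}\lesssim(\mu_\varepsilon+\norm{x-\bar x})\norm{x-\bar x},
\]
and we take $M:=\sum_iM_i\Pro_{L_i}$.
\end{proof}

\subsection*{The rate of convergence}
By Lemmas~\ref{lem:global} and~\ref{lem:local}, when $\varphi(x)$ is small we have $r(x)\asymp\norm{x-\bar x}$ and
\begin{equation}\label{e:growth}
\varphi(x)^{1/(2-\alpha)}\lesssim r(x)\lesssim\varphi(x)^{1/2}.
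\end{equation}

\begin{proposition}\label{p:round}
If $x\in\M$ and $\varepsilon:=\varphi(x)$ is small, then the round from $x$ satisfies
\begin{equation}\label{e:main}
\boxed{\min_kr(y_k)^2\lesssim\sqrt\varepsilon\,r(x)^2+\mu_\varepsilon\big(\varphi(x)-\varphi(y_N)\big).}
\end{equation}
\end{proposition}
\begin{proof}
Equip $L$ with the inner product $[u,v]:=\innp{u,M^{-1}v}$. Set $g_k:=M\Pro_L(y_k-\bar x)$ and $w_k:=w(y_k)$. Then $[g_k,v]=\innp{y_k-\bar x,v}$ for $v\in L$, and the norm of $g_k$ is $\asymp r(y_k)$ by Lemma~\ref{lem:global}(iii). Define $A$ and $A_k$ on $L$ by
\[
[u,Av]=\innp{u,\bar Vv},\qquad [u,A_kv]=\innp{u,W(y_k,y_{k+1})v}.
\]
Apply Lemma~\ref{lem:key} with $\delta:=\sqrt\varepsilon$, $\mu:=\mu_\varepsilon$ and $p:=\varphi(x)-\varphi(y_N)$. The bound on $G_k$ follows from \eqref{e:growth}. Hypothesis (a) follows from Definition~\ref{d:round} and strict monotonicity of $\nabla f$. Hypothesis (b) follows from \eqref{e:secant} and Lemma~\ref{lem:local}(ii), and (c) from Lemma~\ref{lem:local}(iii). Finally, (d) is \eqref{e:line} for $v=s_k$, with the curvature bounded by the case $x=x'$ of Lemma~\ref{lem:local}(ii).
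\end{proof}

\begin{theorem}\label{thm:linear}
Let $f$ be of power type and let $C\cap\dom f\neq\varnothing$. Use the choice \eqref{E}, or the choice \eqref{B} under \eqref{T}. Then there is $\theta\in\left]0,1\right[$ such that the three-point circumcenter method satisfies
\[
\norm{x_\ell-\bar x}^2\lesssim\D(\bar x,x_\ell)\lesssim\theta^{\ell}\qquad(\ell\ge0).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:global}, the first inequality holds and $\varphi(x_\ell)$ decreases to $0$. It suffices to find an integer $T$ and $c>0$ such that $\varphi(x_{\ell+T})\le(1-c)\varphi(x_\ell)$ for all large $\ell$.

First consider a round from $x$ that is not halving, with $\varepsilon:=\varphi(x)$ small. The left side of \eqref{e:main} exceeds $r(x)^2/4$, so it absorbs the first term on the right. With \eqref{e:growth}, this gives
\[
\varepsilon^{2/(2-\alpha)}\lesssim r(x)^2\lesssim\varepsilon^{\alpha/(2-\alpha)}\big(\varphi(x)-\varphi(Qx)\big).
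\]
Hence $\varphi(x)-\varphi(Qx)\gtrsim\varphi(x)$, as required.

It remains to treat $T$ consecutive halving rounds from $x_\ell$. Let $\varepsilon:=\varphi(x_\ell)$ and $\sigma:=\varepsilon^{1/(2-\alpha)}$, so that $\mu_\varepsilon\varepsilon\le\sigma^2$. By \eqref{e:main}, each of these rounds satisfies
\[
r(Qx)\lesssim\varepsilon^{1/4}r(x)+\sigma .
\]
After $T_1:=\lceil4/(2-\alpha)\rceil$ of them, the residual is $\lesssim\sigma$. After $T_2$ further halvings it is $\lesssim2^{-T_2}\sigma$, with a constant independent of $T_2$. By \eqref{e:growth},
$\varphi(x_{\ell+T_1+T_2})\lesssim2^{-(2-\alpha)T_2}\varepsilon$.
Fix $T_2$ so large that this forces $\varphi(x_{\ell+T_1+T_2})\le\varepsilon/2$, and take $T:=T_1+T_2$.
\end{proof}

\section{Superlinear convergence for the entropies}\label{s:super}

In this section $f$ is the negative entropy or the Fermi--Dirac entropy, and the other assumptions of Theorem~\ref{thm:linear} remain in force. We add one operation: reflect $x_0$ through the current point in dual coordinates. For the negative entropy this squares the scaling factors, much as $\varepsilon$-scaling does in optimal transport \cite{Schmitzer}, although here the problem is unchanged. Set $z_0:=x_0$ and
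\begin{equation}\label{e:outer}
q_\ell:=\nabla f^*\big(2\nabla f(z_\ell)-\nabla f(x_0)\big),\qquad z_{\ell+1}\in\operatorname*{argmin}\big\{\varphi(z):z\in\{Qz_\ell,\,Q^{2\ell}q_\ell\}\big\}.
\end{equation}
Computing $z_\ell$ takes $N\ell^2$ steps in total.

Let $B(x)$ be the part of $\varphi(x)$ contributed by the coordinates in $J$. In the dual coordinate $\tau$, each of its terms is $e^{\tau}$ or $\ln(1+e^{\pm\tau})$. Consequently,
\begin{equation}\label{e:B}
\sum_{j\in J}|x_j-\bar x_j|\le B(x),\qquad B(x')\le e^{\norm{\nabla f(x')-\nabla f(x)}}B(x).
\end{equation}
The reflection squares $B$ but spoils the other coordinates. The next lemma shows that the subsequent rounds repair them without losing the gain.

\begin{lemma}\label{lem:repair}
For every $\varepsilon_1>0$ there are $\Lambda,\beta_0,t_0>0$ with the following property. If $q\in\M$, $\varphi(q)\le\varepsilon_1$, $0<\beta\le\beta_0$ and $B(q)\le\beta$, then for all integers $t\ge t_0$,
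\[
\varphi(Q^tq)\le\max\big\{\Lambda\beta,\ \exp\big(-(3/2)^{t-t_0}\big)\big\}.
\]
\end{lemma}
\begin{proof}
Implicit constants depend on $\varepsilon_1$ but not on $\Lambda$ or $\beta$. On the level set $\{\varphi\le\varepsilon_1\}$, the coordinates outside $J$ stay in compact subintervals of $\inte\dom h_j$. Hence on this set
\[
\varphi(x)-B(x)\lesssim\norm{x-\bar x}^2,\qquad |s_k|_{\bar V}^2\lesssim\varphi(y_k),\qquad\norm{w(x)}\lesssim\norm{x-\bar x}\lesssim r(x).
\]
For \eqref{B}, the bound on $w$ comes from \eqref{e:lambda} and \eqref{T}.

We may assume that $\varphi(Q^tq)>\Lambda\beta$. Consider the chain of steps leading from $q$ to $Q^tq$, omitting those that a halving round discards. We claim that $B\le\Lambda\beta/2$ along this chain, and argue by induction.

Suppose that the claim holds up to some point. At that point and all earlier points $y$ of the chain, $B(y)\le\varphi(y)/2$, and so
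\begin{equation}\label{e:early}
\varphi(y)\asymp\norm{y-\bar x}^2,\qquad B(y)\lesssim\sqrt{\Lambda\beta}\,\norm{y-\bar x}.
\end{equation}
By Lemma~\ref{lem:global}, $\varphi$ decreases geometrically along these points. Let $s_k=-aw(y_k)+bs_{k-1}$ be the step from one of them. Since $\innp{s_{k-1},y_k-\bar x}=0$, we have $|a|\,r(y_k)^2=|\innp{s_k,y_k-\bar x}|$. Splitting this inner product according to $J$, and using \eqref{e:B} and \eqref{e:early}, we obtain
\[
\norm{aw(y_k)}\lesssim|s_k|_{\bar V}+\sqrt{\Lambda\beta}\,\norm{s_k}.
\]
If $\norm{s_{k-1}}\lesssim|s_{k-1}|_{\bar V}$, then also $\norm{bs_{k-1}}\lesssim|s_k|_{\bar V}+\norm{aw(y_k)}$. Each round starts with $s_{-1}=0$ and has at most $N$ steps. So when $\Lambda\beta$ is small, induction on $k$ gives
\[
\norm{s_k}\lesssim|s_k|_{\bar V}\lesssim\varphi(y_k)^{1/2}.
\]
The lengths of these steps therefore sum to at most a constant $K_1$, and $B\le e^{K_1}\beta$ at the next point by \eqref{e:B}. Taking $\Lambda:=2e^{K_1}$ and then $\beta_0$ small proves the claim.

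Thus \eqref{e:early} holds along the whole chain, and $\varphi$ falls below any given level within a bounded number of rounds. Let $x$ be the starting point of a later round, with $\varepsilon:=\varphi(x)$ small. Then $r(x)^2\asymp\varepsilon$ and $\mu_\varepsilon\le\varepsilon$, so \eqref{e:main} gives $\min_kr(y_k)^2\lesssim\varepsilon^{3/2}$. The round is therefore halving, and $\varphi(Qx)\le K_2\varepsilon^{3/2}$ for some $K_2\ge1$ by \eqref{e:early}. Equivalently, $K_2^2\varphi(Qx)\le(K_2^2\varphi(x))^{3/2}$. Iterating this from a point with $K_2^2\varphi\le1/e$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:super}
There is $\ell_0$ such that the sequence \eqref{e:outer} satisfies
\[
\D(\bar x,z_\ell)\le\exp\big(-2^{\ell-\ell_0}\big)\qquad(\ell\ge\ell_0).
\]
In particular, for $N=d+1$ and $0<\varepsilon<1/e$, a point with $\D(\bar x,\cdot)\le\varepsilon$ is reached within $(d+1)\big(\log_2\ln(1/\varepsilon)+\ell_0+1\big)^2$ steps.
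\end{theorem}
\begin{proof}
Let $e_\ell:=\varphi(z_\ell)$. By Lemma~\ref{lem:global}(ii), $e_\ell\to0$. The dual coordinates of $z_\ell$ outside $J$ converge, so those of $q_\ell$ are bounded. For $j\in J$, the corresponding term of $B$ is $\asymp e^{-|\tau|}$ near $\bar x_j$. Hence $B(q_\ell)\lesssim e_\ell^2$, and $\varphi(q_\ell)$ is bounded. By Lemma~\ref{lem:repair}, there is $K\ge1$ such that for large $\ell$,
\[
e_{\ell+1}\le\max\big\{Ke_\ell^2,\ \exp\big(-(3/2)^{2\ell-t_0}\big)\big\}.
\]
Since $(3/2)^2>2$, we can choose $\ell_0$ so large that $Ke_{\ell_0}\le1/e$ and the second term is at most $K^{-1}\exp(-2^{\ell+1})$ for all $\ell\ge\ell_0$. Induction gives $Ke_\ell\le\exp(-2^{\ell-\ell_0})$.
\end{proof}

\section{A comparison of Bregman projections and Bregman circumcenters}\label{s:compare}

Neither reordering nor bounded overrelaxation gives successive projections a linear rate at a boundary solution. The following simple observation extends the phenomenon known for Sinkhorn's algorithm \cite{Achilles}.

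\begin{proposition}\label{p:slow}
Suppose that $f$ is of power type, that \eqref{T} holds, and that $\bar x\notin\inte\dom f$. Let $(u_k)$ be a sequence in $\M$ with
\[
\nabla f(u_{k+1})=(1-\gamma_k)\nabla f(u_k)+\gamma_k\nabla f(\BP_{C_{i_k}}u_k),
\]
where the indices $i_k$ are arbitrary and $(\gamma_k)$ is bounded. Then $\sum_k\norm{u_k-\bar x}=+\infty$.
\end{proposition}
\begin{proof}
Otherwise $u_k\to\bar x$, and $\varphi(u_k)\to0$ by \eqref{e:int}. By Lemma~\ref{lem:local}(iii), the increments of $\nabla f(u_k)$ are summable. This contradicts essential smoothness, which forces $\norm{\nabla f(u_k)}\to\infty$.
\end{proof}

The third point cannot be dropped from Definition~\ref{d:round}.

\begin{example}
Let $f$ be the negative entropy on $\R^2$, let $C_1:=\{1\}\times\R$ and $C_2:=\R\times\{0\}$, and start at $(2,1)$. Then $\bar x=(1,0)$, and \eqref{E} gives $w(x)=x-\bar x$. If every step uses $Y_k=\spn\{w(y_k)\}$, that is, a circumcenter of two points, then $\sum_k\norm{y_k-\bar x}=+\infty$.
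\end{example}
\begin{proof}
Consecutive errors $y_k-\bar x$ are orthogonal, so all are parallel to $(1,\pm1)$. The two coordinates of $s_k$ therefore have the same modulus. If the errors were summable, then so would be the first coordinates of the $s_k$, and hence the second ones. But the second dual coordinate would also tend to $-\infty$, a contradiction.
\end{proof}

Finally, we state the results for matrix scaling.

\begin{corollary}
Let $X$ be a nonnegative $n_1\times n_2$ matrix. Prescribe positive row and column sums that are attained by some nonnegative matrix supported in the support of $X$. Let $\bar X$ be the matrix with these sums that is closest to $X$ in relative entropy. Use the choice \eqref{B} with $N:=n_1+n_2$, so that a step consists of one row normalization, one column normalization, and a convex minimization in at most two variables.
\begin{enumerate}
\item If $\bar X$ has smaller support than $X$, then the errors of Sinkhorn's algorithm are not summable.
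\item The three-point circumcenter method converges linearly to $\bar X$.
\item The method \eqref{e:outer} reaches accuracy $\varepsilon<1/e$ within $(n_1+n_2)(\log_2\ln(1/\varepsilon)+c)^2$ steps, where $c$ depends on $X$ and the prescribed sums.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the negative entropy on the support of $X$. Then $d\le n_1+n_2-1$, and \eqref{T} holds because $\bar X$ has no zero row or column. Apply Proposition~\ref{p:slow} and Theorems~\ref{thm:linear} and~\ref{thm:super}.
\end{proof}

\section{Conclusions}\label{s:end}
Bregman circumcenters accelerate Bregman projections onto affine subspaces. At boundary solutions, where successive projections are sublinear, circumcenters of three points give a linear rate for all functions of power type. For the two entropies, a variant is superlinear.

The results have three limitations. The circumcenters are assumed to be computed exactly. The constants depend on the instance, and those produced by Lemma~\ref{lem:key} deteriorate rapidly with $d$. Finally, the rate estimates use separability, so they do not cover the von Neumann entropy.

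\end{document}
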